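# Classifying Data Manifolds with Shared Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the linear classification of $P$ manifolds in $\mathbb R^N$, each generated by applying the same $m$ transformations to a Gaussian template. The transformations need not form a group. Any set of cyclic image shifts is allowed, and $m$ may be as large as $N/\mathrm{polylog}\,N$. We prove that separability has a sharp threshold at $P=2N/m$, for every nonsingular stationary template covariance. For white templates, the maximum margin converges to Gardner's value for $Pm$ independent points, so a virtual example uses exactly as much capacity as a new one. We also determine what the classifier learns. Its invariance under a transformation solves a scalar equation involving only the load and the overlap of the training set of transformations with its translate. Despite this partial invariance, it performs at chance on views omitted from training.

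## 1 Introduction

An object can be seen in many positions, and a classifier should give all of these views the same label. Chung, Cohen, Sompolinsky and Lee [1] treat the views of an object as a manifold and compute the maximum margin classifier with their cutting plane algorithm $M_{CP}$. They test it on two ensembles. The first consists of independently oriented ellipsoids, loaded near their critical capacity. In the second, a single family of warps is applied to every image. We ask what the critical capacity is when the transformations are shared in this way, and what the resulting classifier learns.

For $\alpha N$ independent Gaussian points, the separability threshold is $\alpha=2$ [2]. Below it, the maximum margin tends to the solution $\kappa>0$ of Gardner's equation [3, 4, 5],
$$\alpha\,\mathbb E(\kappa-Z)_+^2=1,\qquad Z\sim\mathcal N(0,1).\tag{1}$$
The capacity theory of manifolds [6], including its correlated version [7], assumes an ensemble that is invariant under rotations of $\mathbb R^N$. Shared transformations break this invariance.

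The closest earlier result is due to Farrell, Bordelon, Trivedi and Pehlevan [8]. They show that full group orbits have capacity $2N_0$, where $N_0$ is the dimension of the fixed subspace. Their proof averages over the group, which cannot be done for a limited range of shifts.

Mallory, Huang and Austern [9] analyze data augmentation by extending Gordon's comparison [10] to covariances that are sums of $K$ Kronecker products of positive semidefinite matrices, at the cost of a factor $2^K$. The cross-covariance of two shifted views is generally not symmetric, so it is not of that form. Methods for matrix-valued unknowns [11, 12] are natural tools when $m$ is bounded, but we have not found the laws below in the literature even in that case. Augmentation has also been related to capacity empirically [13], and statistical rates under partial augmentation are studied in [14].

We answer the question for orthogonal transformations that are asymptotically orthogonal to one another as matrices. With load $\alpha=Pm/N$, the threshold is $\alpha=2$ and the margin is given by (1) (Theorem 7). The views nevertheless do not behave like independent points, because the classifier becomes partly invariant. We compute the distribution of its responses on seen and unseen views (Theorem 10) and its degree of invariance (Theorem 11).

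The proof splits the data matrix into a creation and an annihilation operator. This is modeled on Voiculescu's circular elements [15] and on the intrinsic freeness of Bandeira, Boedihardjo and van Handel [16], which concerns spectra. We also use the second moment formula for Gaussian divergences [17, 18] and a form of the cavity field [19].

Section 2 sets up the problem and the operators. Section 3 solves a version with slack, and Section 4 removes the slack. Section 5 treats image manifolds, and Section 6 discusses limitations.

## 2 Manifolds with Shared Transformations

### 2.1 Hard Margin Problem

Let $x_1,\dots,x_P$ be independent $\mathcal N(0,I_N)$ templates with fixed labels $y_p=\pm1$. Let $T_1,\dots,T_m$ be deterministic orthogonal matrices. The manifold $M_p$ is any set that contains the views $T_ax_p$ and lies in their convex hull. The hard margin problem of [1] is
$$w^\star=\operatorname*{argmin}_w |w|^2\quad\text{s.t.}\quad y_p\langle w,z\rangle\ge1\quad\text{for all }p\text{ and }z\in M_p,\tag{2}$$
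and its margin is $\kappa^\star=1/|w^\star|$. It suffices to impose the constraints at the $n=Pm$ views. Replacing $x_p$ by $y_px_p$, we take all labels to be $+1$.

Put $G_{ab}=N^{-1}\operatorname{tr}(T_a^\top T_b)$. Throughout, $N\to\infty$ with
$$n/N\to\alpha\in(0,\infty),\qquad \|G-I\|_{\rm op}\to0,\qquad P\ge(\log N)^{16}.\tag{3}$$
We write $\beta=1/\alpha$ and $\epsilon=\|(N/n)G-\beta I\|_{\rm op}$, so $\epsilon\to0$. Constants $C$ do not depend on $N$, and inequalities are asserted for large $N$.

### 2.2 Decomposition of the Data Matrix

Give $\mathbb R^N$ its Euclidean inner product, and give $\mathbb R^{P\times m}$ the normalized inner product $\langle r,u\rangle=n^{-1}\sum r_{pa}u_{pa}$. Both norms are written $|\cdot|$. In particular $|r|_\infty\le\sqrt n\,|r|$. The data matrix and its adjoint are
$$(\Phi w)_{pa}=\langle w,T_ax_p\rangle,\qquad \Phi^*r=\frac1n\sum_{p,a}r_{pa}T_ax_p .$$
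Let $g_i$, $i=(p,k)$, be the coordinates of $x=(x_1,\dots,x_P)$, and write $\Phi=\sum_i g_i\Phi_i$. Direct computation gives
$$\sum_i|\Phi_iw|^2=|w|^2,\qquad \Big|\sum_i|\Phi_i^*r|^2-\beta|r|^2\Big|\le\epsilon|r|^2,\qquad \Big\|\sum_i z_i\Phi_i\Big\|_{\rm op}\le\frac{|z|}{\sqrt P}.\tag{4}$$

For functions of $x$, write $(F,F')=\mathbb E\langle F,F'\rangle$, $\|F\|^2=(F,F)$ and $\|\nabla F\|^2=\sum_i\|\partial_iF\|^2$. The Gaussian Sobolev space $H^1$ consists of the functions for which both norms are finite. We use the following standard facts [17, Chapter 1].

- In the orthogonal Hermite expansion $F=\sum_jF_j$ by degree, $\|\nabla F\|^2=\sum_j j\|F_j\|^2$. We write $F_{\le d}=\sum_{j\le d}F_j$.
- The operator $\partial_i$ lowers the degree by one. Its adjoint $\delta_i=g_i-\partial_i$ raises it by one, and
$$\Big\|\sum_i\delta_iU_i\Big\|^2=\sum_i\|U_i\|^2+\sum_{i,j}(\partial_jU_i,\partial_iU_j).\tag{5}$$
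- The Poincaré inequality states that $\|F-\mathbb EF\|\le\|\nabla F\|$. Likewise $\|F-\mathbb E_pF\|\le\|\nabla_pF\|$, where $\mathbb E_p$ and $\nabla_p$ act on $x_p$ only.
- The Ornstein–Uhlenbeck operator $O_\tau F=\sum_je^{-\tau j}F_j$ is an average against a probability kernel.

Define
$$\mathsf Aw=\sum_i\delta_i\Phi_iw,\qquad \mathsf Br=\sum_i\delta_i\Phi_i^*r,\qquad (\mathsf Hw)_{pa}=\langle\mathbb E_pw,T_ax_p\rangle .$$
Since $g_i=\delta_i+\partial_i$, we have $\Phi=\mathsf A+\mathsf B^*$ and $\Phi^*=\mathsf B+\mathsf A^*$. Hence, for $u,w\in H^1$,
$$(u,\Phi w)=(u,\mathsf Aw)+(\mathsf Bu,w).\tag{6}$$
Conditionally on the templates other than $x_p$, the cavity field $(\mathsf Hw)_{pa}$ is exactly $\mathcal N(0,|\mathbb E_pw|^2)$.

The error terms in the first lemma do not grow with $m$. This is what permits large families of transformations.

**Lemma 1.** *For $w,r\in H^1$,*
$$\big|\|\mathsf Aw\|^2-\|w\|^2\big|\le\frac{\|\nabla w\|^2}{P},\qquad \big|\|\mathsf Br\|^2-\beta\|r\|^2\big|\le\epsilon\|r\|^2+\frac{\|\nabla r\|^2}{P},$$
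$$\|\mathsf Aw-\mathsf Hw\|^2\le\frac{2\|\nabla w\|^2}{P},\qquad 0\le\|w\|^2-\|\mathsf Hw\|^2\le\frac{\|\nabla w\|^2}{P},$$
*and $\|\nabla\mathsf Hw\|^2\le\|w\|^2+\|\nabla w\|^2$.*

*Proof.* By density it suffices to consider polynomials. Apply (5) to $(\mathsf Aw)_{pa}=\sum_k\delta_{pk}(T_a^\top w)_k$. This gives
$$\mathbb E(\mathsf Aw)_{pa}^2=\|w\|^2+\mathbb E\operatorname{tr}\big[(T_a^\top\nabla_pw)^2\big].$$
The last term has absolute value at most $\|\nabla_pw\|^2$. Averaging over $p,a$ proves the first bound.

We have $(\mathsf Aw-\mathsf Hw)_{pa}=(\mathsf A(w-\mathbb E_pw))_{pa}$. The same identity and the Poincaré inequality therefore prove the third bound.

For $\mathsf Br$, the first sum in (5) is controlled by (4). The second sum equals
$$\frac1{n^2}\sum_{p,q,a,b}\mathbb E\big\langle T_a\nabla_pr_{qb},\,T_b\nabla_qr_{pa}\big\rangle .$$
Its absolute value is at most $mn^{-2}\sum_{q,b}\|\nabla r_{qb}\|^2=\|\nabla r\|^2/P$.

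The fourth bound follows from $\|\mathsf Hw\|^2=P^{-1}\sum_p\|\mathbb E_pw\|^2$ and the Poincaré inequality. For the last bound, the derivatives of $(\mathsf Hw)_{pa}$ in $x_p$ contribute $\|\mathbb E_pw\|^2$. The remaining derivatives contribute at most $\sum_i\|\mathbb E_p\partial_iw\|^2$. ∎

The operators $\mathsf A^*\mathsf A$ and $\mathsf B^*\mathsf B$ are symmetric and preserve degree. Lemma 1 thus implies that on polynomials of degree $o(P)$, in the $L^2$ operator norm,
$$\mathsf A^*\mathsf A=I+o(1),\qquad \mathsf B^*\mathsf B=\beta I+o(1),\qquad \mathsf H=\mathsf A+o(1).\tag{7}$$
In particular $\mathsf A$, $\mathsf B$ and their adjoints have bounded norms on these polynomials.

## 3 Classification with Slack Variables

### 3.1 Regularized Problem

Fix $\lambda=(\log N)^{-5}$, so that $\lambda^{-3}=o(P)$. For $c\in\{0,1\}$, let
$$r=\operatorname*{argmin}_{u\ge c}\Big\{\tfrac12|\Phi^*u|^2+\tfrac\lambda2|u|^2-(1-c)\langle u,1\rangle\Big\},\qquad w=\Phi^*r,\qquad Q=|w|^2+\lambda|r|^2 .$$
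Inequalities between arrays are entrywise. The optimality condition is
$$\langle\Phi w+\lambda r-(1-c),\,u-r\rangle\ge0\quad\text{for all }u\ge c.\tag{8}$$

The case $c=0$ is the dual of an SVM with quadratic slack. Here (8) gives $\lambda r=(1-\Phi w)_+$ and $Q=\langle r,1\rangle$. Consequently $w$ minimizes
$$F(v)=|v|^2+\lambda^{-1}|(1-\Phi v)_+|^2,$$
and $Q=F(w)\le F(0)=1/\lambda$.

The case $c=1$ seeks a certificate of non-separability. Comparison with $u=1$ gives $Q\le|\Phi^*1|^2+\lambda$, so $\mathbb EQ\le C$ by (4).

We first show that both solutions depend regularly on the templates.

**Lemma 2.** *In both cases $w,r\in H^1$ and $\|\nabla w\|^2+\lambda\|\nabla r\|^2\le C\,\mathbb EQ/\lambda$. For $c=0$, the map $x\mapsto w$ is Lipschitz with constant $1/(\lambda\sqrt P)=o(1)$.*

*Proof.* Change $\Phi$ to $\Phi'=\Phi+D$, and let $\Delta w,\Delta r$ be the changes in the solution. Adding the two conditions (8) gives
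$$\langle\Phi'\Delta w+Dw+\lambda\Delta r,\Delta r\rangle\le0.$$
Since $\Phi'^*\Delta r=\Delta w-D^*r$, this says that
$$|\Delta w|^2+\lambda|\Delta r|^2\le\langle\Delta w,D^*r\rangle-\langle Dw,\Delta r\rangle.$$
By Cauchy–Schwarz,
$$|\Delta w|^2+\lambda|\Delta r|^2\le|D^*r|^2+\lambda^{-1}|Dw|^2 .$$
For $D=\sum z_i\Phi_i$, the right side is at most $|z|^2Q/(\lambda P)$. Thus $w$ and $r$ are locally Lipschitz, and the last claim follows. For the gradient bound, take $D=h\Phi_i$, let $h\to0$, and sum over $i$ using (4). ∎

### 3.2 Convergence Below Capacity

Put $\sigma(k)^2=\mathbb E(k-Z)_+^2$. This function is strictly increasing and $\sigma(0)^2=1/2$. For $\alpha<2$, equation (1) reads $\sigma(\kappa)=\sqrt\beta$.

**Lemma 3.** *Let $\alpha<2$ and $c=0$, and put $u=(1-\mathsf Hw)_+$. Then $\mathbb EQ\to\kappa^{-2}$, $|w|\to1/\kappa$ in $L^2$, and*
$$\|w-\alpha\mathsf Bu\|\to0.\tag{9}$$

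*Proof.* **Upper bound.** Fix $0<k<\kappa$, and suppose that $\mathbb EQ>k^{-2}$ along a subsequence. Then $\|r\|\ge\mathbb E\langle r,1\rangle>k^{-2}$. Lemma 2 gives $\|\nabla r\|^2\le C\lambda^{-3}=o(P)$, so $\|r-r_{\le P}\|=o(1)$. By Lemma 1,
$$s:=\|\mathsf Br_{\le P}\|=(\sqrt\beta+o(1))\|r\|.$$

Let $v=\mathsf Br_{\le P}/s$. Then $\|v\|=1$, and $(\mathsf Br,v)=s$ because $\mathsf B$ raises degrees by exactly one. Applying Lemma 1 to each $r_j$ with $j\le P$ gives
$$\|\nabla v\|^2\le C(\|r\|^2+\|\nabla r\|^2)/s^2=o(P).$$
Hence $\|\mathsf Av-\mathsf Hv\|=o(1)$.

The function $q\mapsto\mathbb E(k-\sqrt qZ)_+^2$ has derivative $\Pr(\sqrt qZ<k)$, so it is increasing and concave. Since $\|\mathbb E_pv\|\le1$, Jensen's inequality gives $\|(k-\mathsf Hv)_+\|\le\sigma(k)$. Using (6) and $r\ge0$, we obtain
$$\sqrt{\mathbb EQ}\ \ge\ (w,v)\ =\ s+(r,\mathsf Av)\ \ge\ k\,\mathbb EQ+\big(\sqrt\beta-\sigma(k)-o(1)\big)\|r\|\ \ge\ k\,\mathbb EQ .$$
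This contradicts $\mathbb EQ>k^{-2}$. Therefore $\limsup\mathbb EQ\le\kappa^{-2}$.

**Lower bound.** Let $t=\|w\|$, so that $t^2\le\mathbb EQ$. Lemma 2 and the Poincaré inequality give $|w|-t\to0$ in $L^2$. Since $w$ is a symmetric function of the templates, for every $p$ we also have
$$\|w-\mathbb E_pw\|^2\le\|\nabla w\|^2/P\to0.\tag{10}$$
It follows that $\|u\|=\|(1-tZ)_+\|+o(1)$, which lies between $1-o(1)$ and $C$.

Moreover, $\|\nabla u\|^2\le C/\lambda$, and $(u,1-\Phi w)\le(u,\lambda r)\le C\sqrt\lambda$. By (6) and Lemma 1,
$$\|u\|^2=(u,1-\mathsf Hw)\le(\mathsf Bu,w)+o(1)\le\sqrt\beta\,t\|u\|+o(1).\tag{11}$$
Every limit point $t_0$ of $t$ therefore satisfies $t_0>0$ and $\sigma(1/t_0)\le\sqrt\beta$. Thus $t_0\ge1/\kappa$, which proves the first two claims.

Now $\|u\|^2\to\beta/\kappa^2$, so $\|\alpha\mathsf Bu\|^2\to\kappa^{-2}$. By (11), $(\alpha\mathsf Bu,w)\ge\kappa^{-2}-o(1)$. Expanding the square gives (9). ∎

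### 3.3 Convergence Above Capacity

**Lemma 4.** *Let $\alpha>2$ and $c=1$. Then $\|\Phi^*r\|\le C\lambda$ and $\|r\|\le C\lambda^{-1/2}$.*

*Proof.* The second bound follows from $\mathbb EQ\le C$. For the first, let $t=\|w\|$ and assume $t>0$. By Lemma 2,
$$\zeta:=(t+\|\nabla w\|)/\sqrt P\le C(\lambda P)^{-1/2}\le C\lambda .$$
Since $\beta<1/2$, we can fix $K>0$ with $\sqrt\beta\,(1+K/\sqrt2)-K/2\le-2$. Put $u=1+(K/t)(-\mathsf Hw)_+$.

The entries of $\mathsf Hw$ have symmetric distributions, and $t^2-t\zeta\le\|\mathsf Hw\|^2\le t^2$ by Lemma 1. Hence
$$\|u\|\le1+K/\sqrt2,\qquad (u,\mathsf Hw)=-\frac{K}{2t}\|\mathsf Hw\|^2\le-\frac K2(t-\zeta).$$
Lemma 1 also gives
$$\|\mathsf Aw-\mathsf Hw\|\le2\zeta,\qquad \|\mathsf Bu\|\le\sqrt{\beta+\epsilon}\,\|u\|+K\zeta/t.$$
Inserting these bounds in (6) yields $(u,\Phi w)\le-t+C\lambda$.

On the other hand, $u\ge1$, so (8) gives
$$\langle u,\Phi w\rangle\ge|w|^2+\lambda|r|^2-\lambda\langle r,u\rangle\ge-\lambda|u|^2/4.$$
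Taking expectations and comparing the two bounds proves $t\le C\lambda$. ∎

## 4 Classification with Hard Margin

### 4.1 Removing the Slack

Lemmas 3 and 4 control mean square errors, whereas (2) requires every constraint to hold. We now exchange a small residual for a cavity field. Being conditionally Gaussian, that field is small in every entry.

**Lemma 5.** *Let $\log N\le d=o(P)$, and let $e$ be a polynomial in $x$ of degree at most $d$. In each case below there is an $\mathbb R^N$-valued polynomial $v$ with $\|v\|\le C\|e\|$ and the stated property.*

*(a) If $e$ takes values in $\mathbb R^{P\times m}$, then $\|\Phi v-\mathsf Hv-e\|\le N^{-10}\|e\|$.*

*(b) If $e$ takes values in $\mathbb R^N$ and $\alpha>1$, then $\|\Phi^*\mathsf Hv-e\|\le N^{-10}\|e\|$.*

*In both cases, if $d\|e\|^2\log N\to0$, then $|\mathsf Hv|_\infty\to0$ in probability.*

*Proof.* In case (a), let
$$\mathsf L=\alpha(\Phi-\mathsf H)\mathsf B=\alpha\mathsf B^*\mathsf B+\alpha(\mathsf A-\mathsf H)\mathsf B.$$
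In case (b), let $\mathsf L=\Phi^*\mathsf H$. On polynomials of degree $O(d)$, (7) gives $\mathsf L=I+o(1)$ in case (a). In case (b) it gives $\mathsf L=I+\mathsf B\mathsf A+o(1)$, where $\mathsf B\mathsf A$ has norm at most $\sqrt\beta+o(1)$.

In either case, $I-\mathsf L$ has norm at most a fixed $q\in(0,1)$ on these polynomials, and it raises degree by at most two. Set
$$J=\Big\lceil\frac{10\log N}{\log(1/q)}\Big\rceil,\qquad z=\sum_{j<J}(I-\mathsf L)^je .$$
All degrees remain $O(d)$. Hence $\|z\|\le C\|e\|$ and $\|\mathsf Lz-e\|\le N^{-10}\|e\|$. Take $v=\alpha\mathsf Bz$ in case (a) and $v=z$ in case (b).

For the last claim, the conditional Gaussian law and a union bound give
$$|\mathsf Hv|_\infty\le2\sqrt{\log n}\,\max_p|\mathbb E_pv|$$
with probability at least $1-2/n$. Also,
$$\mathbb E\max_p|\mathbb E_pv|^2\le2\|v\|^2+2\sum_p\|v-\mathbb E_pv\|^2\le2\|v\|^2+2\|\nabla v\|^2\le Cd\|e\|^2 .$$
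Markov's inequality completes the proof. ∎

To apply this lemma, we need polynomial approximations that nearly preserve entrywise inequalities.

**Lemma 6.** *Let $\lambda^{3/2}\le\tau\le1$ and $d=\lceil20\tau^{-1}\log N\rceil$, and put $\mathsf SF=(O_\tau F)_{\le d}$. Then $\|\mathsf SF-O_\tau F\|\le N^{-20}\|F\|$. For all $w,r\in H^1$,*
$$\|\Phi\mathsf Sw-\mathsf S\Phi w\|\le C\tau\|w\|,\qquad\|\Phi^*\mathsf Sr-\mathsf S\Phi^*r\|\le C\tau\|r\| .$$

*Proof.* The first claim follows from $e^{-\tau d}\le N^{-20}$. The operator $\mathsf S$ multiplies degree $j$ by a number $s_j$, and $|s_j-s_{j+1}|\le\tau$ for all $j$. Thus
$$(\mathsf A\mathsf S-\mathsf S\mathsf A)w=\sum_{j\le d}(s_j-s_{j+1})\mathsf Aw_j .$$
The summands are orthogonal and $d=o(P)$, so (7) bounds the norm by $C\tau\|w\|$. The same argument applies to $\mathsf B$, $\mathsf A^*$ and $\mathsf B^*$. ∎

### 4.2 Capacity and Margin

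We write $o_{\mathbb P}(1)$ for a quantity that tends to zero in probability.

**Theorem 7.** *Assume (3).*

*(a) If $\alpha<2$, the manifolds are separable with probability tending to one, and $\kappa^\star$ converges in probability to the solution $\kappa$ of (1).*

*(b) If $\alpha>2$, then with probability tending to one, no nonzero weight vector has nonnegative margin on all the manifolds.*

*Proof.* **Case $\alpha<2$.** Use the solution with $c=0$, and take $\tau=\sqrt\lambda$ in Lemma 6. Let $f=\Phi w+\lambda r$, so that $f\ge1$. We have $\|f\|\le N$, because $|w|^2\le1/\lambda$ and $\mathbb E\|\Phi\|_{\rm op}^2\le N$.

By Lemmas 3 and 6, the polynomial $e=\mathsf Sf-\Phi\mathsf Sw$ satisfies $\|e\|\le C\sqrt\lambda$. Therefore
$$d\|e\|^2\log N\le C\sqrt\lambda\,\log^2N\to0.$$
Take $v$ from Lemma 5(a), and put $\tilde w=\mathsf Sw+v$. Then
$$\|\Phi\tilde w-O_\tau f-\mathsf Hv\|\le N^{-9}.$$
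Since $O_\tau f\ge1$ and $|\mathsf Hv|_\infty=o_{\mathbb P}(1)$, the smallest entry of $\Phi\tilde w$ is at least $1-o_{\mathbb P}(1)$. Also, by Lemma 3,
$$|\tilde w|\le O_\tau|w|+o_{\mathbb P}(1)=1/\kappa+o_{\mathbb P}(1).$$
Rescaling $\tilde w$ shows that (2) is feasible with probability tending to one, and that $|w^\star|\le1/\kappa+o_{\mathbb P}(1)$.

Finally, strong convexity of $F$ gives
$$|w^\star-w|^2\le F(w^\star)-F(w)\le|w^\star|^2-|w|^2\le o_{\mathbb P}(1).\tag{12}$$
Hence $|w^\star|\to1/\kappa$ in probability.

**Case $\alpha>2$.** Use the solution with $c=1$, and take $\tau=\lambda^{3/2}$. By Lemmas 4 and 6, $e=\Phi^*\mathsf Sr$ satisfies $\|e\|\le C\lambda$. Again $d\|e\|^2\log N\le C\sqrt\lambda\log^2N\to0$.

Take $v$ from Lemma 5(b), and put $\tilde r=\mathsf Sr-\mathsf Hv$. Since $O_\tau r\ge1$, with probability tending to one
$$\tilde r\ge\tfrac12,\qquad|\Phi^*\tilde r|\le N^{-9}.$$

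Next apply Lemma 5(b) to each constant basis vector of $\mathbb R^N$, obtaining $v_1,\dots,v_N$. Let $R$ be the random linear map with columns $\mathsf Hv_k$. In the Hilbert–Schmidt norm,
$$\mathbb E\|\Phi^*R-I\|_{\rm HS}^2\le N^{-19},\qquad\mathbb E\|R\|_{\rm HS}^2\le CN.$$
With probability tending to one, therefore, $\|R^*\Phi-I\|_{\rm op}\le1/2$ and $\|R\|_{\rm op}\le N$. These imply $|z|\le2N|\Phi z|$ for all $z\in\mathbb R^N$.

On these events, $\Phi z\ge0$ implies
$$\frac{|\Phi z|}{2\sqrt n}\le\tfrac12\langle1,\Phi z\rangle\le\langle\tilde r,\Phi z\rangle\le N^{-9}|z|\le2N^{-8}|\Phi z| .$$
Since $n=O(N)$, this forces $\Phi z=0$, and hence $z=0$. ∎

The theorem makes the guarantees for $M_{CP}$ explicit on this ensemble.

**Corollary 8.** *Let $\alpha<2$ and $0<\delta<1$. The hard margin algorithm $M_{CP}$ with tolerance $\delta$ stops within $(1+o_{\mathbb P}(1))N/(\kappa\delta)^2$ iterations. Its output $w_{CP}$ satisfies $|w_{CP}-w^\star|^2\le2\delta|w^\star|^2$.*

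*Proof.* Corollaries 4 and 5 of [1] bound the number of iterations by $L^2/(\kappa^\star\delta)^2$, where $L$ bounds the norms of the points, and give $|w_{CP}|\ge(1-\delta)|w^\star|$. Here $\max_p|x_p|^2=(1+o_{\mathbb P}(1))N$. The output is the point of least norm in a convex set containing $w^\star$, so $|w_{CP}-w^\star|^2\le|w^\star|^2-|w_{CP}|^2$. ∎

## 5 Image Manifolds

Let a finite group $\Gamma$ permute the $N$ coordinates freely, through matrices $T_s$. The main example is the group of cyclic shifts of an image with any number of channels. Train on an arbitrary subset $S\subset\Gamma$ of size $m$. Both $\Gamma$ and $S$ may depend on $N$. In this setting $G=I$, and we retain the other assumptions in (3).

### 5.1 Capacity of Shift Manifolds

Continuous shifts are included. With bilinear interpolation, the shifts of an image over $[0,\ell_1-1]\times[0,\ell_2-1]$ form a manifold in the sense of [1]. It contains the $m=\ell_1\ell_2$ integer shifts and lies in their convex hull.

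**Corollary 9.** *Let the templates be $\mathcal N(0,\Sigma)$, where $\Sigma$ is invertible and commutes with every $T_s$. The separability threshold is still $\alpha=2$.*

*Proof.* We have $\langle w,T_s\Sigma^{1/2}x\rangle=\langle\Sigma^{1/2}w,T_sx\rangle$, and $w\mapsto\Sigma^{1/2}w$ is a bijection. ∎

Thus smoothness of the images does not raise the capacity, even when it makes the manifolds very small. For example, take $\Sigma=\mathbf 1\mathbf 1^\top+\eta I$ with $\eta\to0$ fast enough. The manifolds are then nearly points, and after independent uniform rotations they have Cover's capacity $2N$. In their actual positions they have capacity $2N/m$.

### 5.2 Generalization to Omitted Views

From now on the templates are white and $\alpha<2$. Put $\hat w=w^\star/|w^\star|$, and let $w,u$ be as in Lemma 3.

We will enlarge $S$ to a set $\bar S$ of size $O(m)$, and use bars for the corresponding operators. Passing to subsequences, we may assume that $P|\bar S|/N\to\bar\alpha$. Let $\bar u$ be $u$ extended by zero. Since $|\bar S|\,\bar{\mathsf B}\bar u=m\,\mathsf Bu$, equation (9) gives
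$$\|w-\bar\alpha\bar{\mathsf B}\bar u\|\to0.\tag{13}$$

**Theorem 10.** *Let $S'\subset\Gamma$ be deterministic, with $|S'|\ge c_0m$ for a fixed $c_0>0$. Consider the empirical distribution of $y_p\langle\hat w,T_sx_p\rangle$ over $p\le P$ and $s\in S'$. It converges weakly in probability to the law of*
$$\max(Z,\kappa)\quad\text{if }S'\subset S,\qquad\qquad Z\quad\text{if }S'\cap S=\emptyset .$$
*In particular, the error rate on the omitted views tends to $1/2$.*

*Proof.* By splitting $S'$ into pieces and averaging, it suffices to treat $|S'|\le2\lceil c_0m\rceil$. Take $\bar S=S\cup S'$.

Let $w'=\bar\alpha\bar{\mathsf B}\bar u_{\le\sqrt P}$. Since $\|\nabla\bar u\|^2\le C/\lambda=o(\sqrt P)$, Lemma 1 and (13) give $\|w'-w\|\to0$. By (7), in $L^2$,
$$\bar\Phi w'=\bar{\mathsf A}w'+\bar{\mathsf B}^*w'=\bar{\mathsf H}w+\bar u+o(1).$$

To replace $w'$ by $w^\star$, we bound $\|\bar\Phi\|_{\rm op}$. Let $k=\lceil\log N\rceil$, and let $e_l$ be the basis vectors of $\mathbb R^N$. Again by (7),
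$$\mathbb E\|\bar\Phi\|_{\rm op}^{4k}\le\sum_{l=1}^N\|(\bar\Phi^*\bar\Phi)^ke_l\|^2\le NC^{4k}.$$
So the event $\mathcal E=\{\|\bar\Phi\|_{\rm op}\le2C\}$ has probability tending to one. Together with (12), this shows that both $\bar\Phi w$ and $\bar\Phi w^\star$ are within $o_{\mathbb P}(1)$ of $\bar{\mathsf H}w+\bar u$ in the normalized norm.

That array equals $\max(\bar{\mathsf H}w,1)$ on $S$ and $\bar{\mathsf H}w$ off $S$. By (10), the entries of $\bar{\mathsf H}w$ converge in law to $Z/\kappa$, uniformly in $p$ and $s$. This identifies the limiting expectation of the empirical average of any bounded Lipschitz test function.

It remains to show concentration. By Lemma 2 and (4), the map $x\mapsto\bar\Phi w$ is $o(1)$-Lipschitz on $\mathcal E$. The empirical average is therefore also $o(1)$-Lipschitz there. Extend it to all $x$ with the same Lipschitz constant and apply the Poincaré inequality. ∎

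For example, a classifier trained below capacity on the same 99% of the shifts of every object misclassifies half of the remaining 1%. On this ensemble, even dense sampling gives no protection on the views it leaves out, which supports the use of a separation oracle in [1].

### 5.3 Learned Invariance

For standard Gaussians $Z,Z'$ with correlation $\rho$, define
$$\psi(\rho)=\alpha\,\mathbb E\big[(\kappa-Z)_+(\kappa-Z')_+\big].$$
Then $0\le\psi\le\psi(1)=1$. Gaussian integration by parts gives
$$0\le\psi'(\rho)=\alpha\Pr(Z<\kappa,\,Z'<\kappa)\le\alpha\Pr(Z<\kappa)<1.$$
The last inequality holds because $1/\alpha=\Pr(Z<\kappa)+\kappa\,\mathbb E(\kappa-Z)_+$. Thus $\theta\psi$ is a contraction of $[-1,1]$ for each $\theta\in[0,1]$.

**Theorem 11.** *Let $\gamma\in\Gamma$ be deterministic, with $|S\cap\gamma S|/|S|\to\theta$. Then $\langle\hat w,T_\gamma\hat w\rangle$ converges in probability to the unique solution of*
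$$\rho=\theta\,\psi(\rho).\tag{14}$$
*Consequently, a new template and its transform by $\gamma$ receive different labels with limiting probability $\arccos(\rho)/\pi$.*

*Proof.* By Lemma 2, the variances of $|w\pm T_\gamma w|$ tend to zero. Every subsequence therefore has a further subsequence along which $\kappa^2\langle w,T_\gamma w\rangle$ converges in $L^1$ to a constant $\rho\in[-1,1]$. By (12), it suffices to show that this constant satisfies (14).

Take $\bar S=S\cup\gamma S$. Define $u'_{p,\gamma s}=u_{ps}$ for $s\in S$, and set $u'=0$ elsewhere. The definition of $\bar{\mathsf B}$ gives $T_\gamma\bar{\mathsf B}\bar u=\bar{\mathsf B}u'$. By (13) and polarization in Lemma 1,
$$\mathbb E\langle w,T_\gamma w\rangle=\bar\alpha\,(\bar u,u')+o(1)=\frac1N\sum_p\ \sum_{s\in S:\ \gamma s\in S}\mathbb E[u_{ps}u_{p,\gamma s}]+o(1).$$

Conditionally on the other templates, the pair $(\mathsf Hw)_{ps},(\mathsf Hw)_{p,\gamma s}$ is centered Gaussian. Its variances are $|\mathbb E_pw|^2$, and its covariance is $\langle\mathbb E_pw,T_\gamma\mathbb E_pw\rangle$. By (10), these converge in $L^1$ to $\kappa^{-2}$ and $\rho\kappa^{-2}$.

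The conditional expectation of $u_{ps}u_{p,\gamma s}$ is a continuous function of this covariance matrix, with at most linear growth. Hence each summand tends to $\psi(\rho)/(\alpha\kappa^2)$, uniformly in $p$ and $s$. There are $(\alpha\theta+o(1))N$ summands, which gives (14).

The last assertion is the formula for the probability that two standard Gaussians with correlation $\rho$ have opposite signs. ∎

Equation (14) gives $\rho=0$ when $\theta=0$, so invariance does not extend beyond the differences of training transformations. For a box of shifts without wrap-around, $\theta$ is the limit of $\prod_i(1-|\gamma_i|/\ell_i)_+$. Small shifts correspond to $\theta\to1$, where
$$1-\rho\sim\frac{1-\theta}{1-\alpha\Pr(Z<\kappa)} .$$

The denominator vanishes as $\alpha\uparrow2$. In that limit $\psi$ becomes the arc-cosine kernel [20],
$$\psi(\cos\varphi)=\frac{\sin\varphi+(\pi-\varphi)\cos\varphi}{\pi},$$
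and (14), with $\rho=\cos\varphi$, becomes
$$\tan\varphi-\varphi=\pi\,\frac{1-\theta}{\theta}.$$
The probability that a small shift changes the predicted label is therefore of order $(1-\theta)^{1/2}$ below capacity. In the limit of critical load it is of order $(1-\theta)^{1/3}$.

## 6 Discussion

For the transformations considered here, capacity and margin depend on the family only through its size. The family's structure appears in the classifier instead, through the overlaps $|S\cap\gamma S|/|S|$. The threshold $2N/m$ reduces to Cover's value when $m=1$ and to the value in [8] when $S$ is a subgroup.

Some condition on the Gram matrix $G$ is necessary. If $T$ is an orthogonal involution with trace $bN$, then by [8] the family $\{I,T\}$ has capacity $(1+b)N$ rather than $N$. The exponent 16 in (3) has not been optimized, and we do not know whether $P\to\infty$ alone suffices.

Our results assume Gaussian templates, and the statements about margin, omitted views and invariance also assume whiteness. They do not cover the scalings and shears used in [1], which are not orthogonal maps. Extending (14) to those warps and to correlated images would show how much of the generalization observed under data augmentation comes from image statistics.
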